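# Projection Methods Learn the Inverse from One Gaussian Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic linear solver infers either one solution or the whole matrix inverse. This paper shows that, for projection methods with Gaussian right-hand sides, success at the first task forces success at the second. Let $A$ be any invertible real matrix, and let $m$ steps of GMRES on a standard Gaussian right-hand side leave a residual of norm $\rho_m$. The run determines a matrix $H$, a polynomial in $A$ plus a term of rank at most $m$, such that $\|I-AH\|_F\le 36(m+1)\rho_m/\delta$ with probability at least $1-\delta$. The factor does not depend on dimension, conditioning or nonnormality. On the same event the convergence curve satisfies $\rho_{n+m}\le 36(m+1)\rho_m\rho_n/\delta$ for all $n$. The matrix $H$ is a posterior mean for left-multiplied observations. Its right-multiplied counterpart can fail completely, as can the polynomial alone.

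The bound on $H$ extends to every centred Gaussian prior and every projection method that minimises a fixed inner-product norm of the error over a basis linear in the right-hand side. Given $O(m\varepsilon^{-2}\log(1/\varepsilon))$ offline samples from the prior, each such method is matched within a factor $1+\varepsilon$ in mean square by a linear solver that is exactly calibrated under that prior. For GMRES this solver uses $m$ products with $A$ per system. All results assume exact arithmetic.

**Keywords** Probabilistic linear solvers · Projection methods · GMRES · Calibration · Integral geometry

## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be invertible, and suppose that $x^*$ is to be found from
$$Ax^*=b. \tag{1}$$
Solution-based inference (SBI; Cockayne et al., 2019) treats $x^*$ as the unknown, whereas matrix-based inference (MBI; Hennig, 2015) treats $A^{-1}$ as the unknown. Bartels et al. (2019) showed that SBI is a marginal of MBI with *left-multiplied* observations. They also recovered projection methods, including GMRES (Saad and Schultz, 1986), as posterior means.

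Two questions arise from that work. First, an estimate of $A^{-1}$ can be reused on other systems, but how much does one solve reveal about $A^{-1}$? Second, Krylov search directions depend on $b$, which leaves the posterior poorly calibrated. Can calibration be restored while the Krylov rate of convergence is kept?

The questions are linked. If $H$ is independent of $b$, the estimate $Hb$ has a Gaussian error under a Gaussian prior, and so yields a calibrated solver (Cockayne et al., 2021; Hegde et al., 2026). The difficulty is to find an $H$ that competes with a Krylov method, and Hegde et al. describe the state of the field as a tradeoff between calibration and convergence. For conjugate gradients (CG) there are also corrections based on extra iterations (Reid et al., 2023; Vyas et al., 2025). Their exact guarantees require those iterations to run to termination.

The obvious candidate for $H$ is the polynomial produced by an earlier GMRES run. Nachtigal et al. (1992) reused this polynomial, and Simoncini and Gallopoulos (1995) combined it with projection onto the earlier Krylov space. The closest guarantee known to us is Theorem 2 of Embree et al. (2025). For diagonalisable $A$, it bounds the error of the polynomial by the GMRES residual, multiplied by the condition number of the eigenvector matrix and divided by the smallest scaled eigencomponent of $b$. Some dependence on nonnormality is unavoidable for polynomials (Toh, 1997, and Proposition 10 below). We show that one left-multiplied update removes it.

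### 1.1 Contribution

The results concern the minimising projection methods of Definition 1, with a Gaussian right-hand side and an arbitrary fixed invertible $A$.

1. One run of $m$ steps determines an approximate inverse whose error is, with probability $1-\delta$, at most $36(m+1)/\delta$ times the error of that run (Theorem 5). The order $m$ is sharp for this construction (Proposition 11).
2. After an offline stage that samples the prior, a linear solver attains $1+\varepsilon$ times the mean square error of the method (Theorem 6). Both constructions give solvers that are exactly calibrated under the prior (Corollary 7).
3. For standard Gaussian $b$, GMRES convergence curves are submultiplicative up to a factor $O(m/\delta)$, with probability $1-\delta$ (Corollary 8). They are also bounded below, with probability $1-2^{-m}$, by a deflated ideal GMRES problem (Corollary 9).
4. The right-multiplied update can fail where the left-multiplied update succeeds, and so can every correction of rank at most $m-2$ (Proposition 10).

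The main tool is an inequality for linear families of matrices (Theorem 3). Appendix A states the results quoted from elsewhere, and Appendix B contains the proofs omitted from the main text. Rounding errors are not considered.

### 1.2 Notation

The Euclidean norm is $|\cdot|$, and $\|v\|_W^2=v^\top Wv$. A matrix $T$ has singular values $\sigma_1\ge\sigma_2\ge\dots$ and pseudo-inverse $T^\dagger$. We write
$$\tau_r(T)=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}=\min_{\operatorname{rank}L\le r}\|T-L\|_F .$$
The matrix of $k\times k$ minors of $T$ is $\Lambda^kT$, so that $\|\Lambda^kT\|_F^2=\sum_{|J|=k}\prod_{i\in J}\sigma_i^2$. The set $\mathcal P_m$ consists of the real polynomials $p$ of degree at most $m$ with $p(0)=1$. Finally, $K_m(A,b)=\operatorname{span}(b,\dots,A^{m-1}b)$.

## 2 Projection Methods and Matrix-Based Inference

### 2.1 Background

The prior is $x^*\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0$ positive semi-definite. A nonzero mean is removed by using it as the starting point.

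**Definition 1.** A *minimising projection method* consists of a symmetric positive-definite $W$ and matrices $B_1,\dots,B_m\in\mathbb R^{d\times d}$, $m\ge1$, which may depend on $A$ but not on $b$. With $X=[B_1b,\dots,B_mb]$, its iterate and error are
$$x_m=X\alpha,\qquad \alpha\in\operatorname*{arg\,min}_{a\in\mathbb R^m}\|x^*-Xa\|_W,\qquad \rho_m=\|x^*-x_m\|_W .$$
If the minimiser is not unique, the one of least norm is taken.

GMRES has $W=A^\top A$ and $B_j=A^{j-1}$, so that $\rho_m$ is its residual norm. CG has $W=A$ and the same $B_j$. Their versions with fixed preconditioners are included, as is the posterior mean of BayesCG. The norm $W$ need not be related to the prior.

An approximate inverse $H$ is assessed by
$$\mathcal E(H)=\|W^{1/2}(I-HA)\Sigma_0^{1/2}\|_F .$$
This is the root mean square $W$-norm error of $Hb$ on a fresh problem from the prior. The probabilistic GMRES of Bartels et al. (2019, Section 6.3) has $\Sigma_0=(A^\top A)^{-1}$. In that case $b\sim\mathcal N(0,I)$ and $\mathcal E(H)=\|I-AH\|_F$.

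### 2.2 Left-multiplied view

Freezing the coefficients of a run gives $H_0=\sum_j\alpha_jB_j$. For a matrix $V$ with $d$ rows, let $P_V=V(V^\top WV)^\dagger V^\top W$ be the $W$-orthogonal projector onto its range. Define
$$H(V)=H_0+P_V(A^{-1}-H_0),\qquad\text{so that}\qquad I-H(V)A=(I-P_V)(I-H_0A). \tag{2}$$
With search directions $S=A^{-\top}WV$, its action on a new right-hand side is
$$H(V)b'=H_0b'+V(S^\top AV)^\dagger S^\top(b'-AH_0b').$$
For GMRES $S=AV$, and for CG $S=V$. Once $V$ and $AV$ are stored, either method applies $H(V)$ with $m$ products with $A$ and none with $A^\top$.

Equation (2) is an MBI posterior mean. Place a prior on $A^{-1}$ with mean $H_0$ and covariance $W^{-1}\otimes I$, and observe $Y^\top A^{-1}=S^\top$, where $Y=A^\top S=WV$. By Bartels et al. (2019, Appendix B.1) the posterior mean is
$$H_0+W^{-1}Y(Y^\top W^{-1}Y)^\dagger(S^\top-Y^\top H_0)=H(V).$$
The prior mean here is chosen empirically, and the MBI covariance will not be used.

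### 2.3 Right-multiplied view

For GMRES one could instead observe $A^{-1}(AX)=X$. With a prior covariance of the form $\Sigma\otimes I$, as in Bartels et al. (2019, Section 6.3.2), the posterior mean is $H^{\mathrm R}=H_0+(X-H_0AX)(AX)^\dagger$.

Let $p_m\in\mathcal P_m$ be the residual polynomial of the run, and let $P$ be the orthogonal projector onto $AK_m(A,b)$. The two updates differ in the order of two factors:
$$I-AH(X)=(I-P)\,p_m(A),\qquad I-AH^{\mathrm R}=p_m(A)\,(I-P). \tag{3}$$

## 3 Linear Families of Matrices

Fix $T_0,\dots,T_m\in\mathbb R^{N\times n}$ and write $T_c=\sum_jc_jT_j$. For $\xi\sim\mathcal N(0,I_n)$, let $K=\operatorname{span}(T_0\xi,\dots,T_m\xi)$, and let $\Pi$ be the orthogonal projector onto $K$.

If $c$ is chosen after seeing $\xi$, then $T_c\xi$ can be small while $T_c$ is large. The next lemma locates the large part when $T_c\xi$ vanishes. It is the classical observation behind the theory of locally linearly dependent operators (Amitsur, 1965; Brešar and Šemrl, 1999).

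**Lemma 2.** *Almost surely, every $c$ with $T_c\xi=0$ satisfies $(I-\Pi)T_c=0$.*

*Proof.* The dimension of $K$ takes its largest possible value outside the zero set of a nonzero polynomial, hence almost surely. Suppose that at such a point $T_c\xi=0$ and $T_ch\notin K$. For small $t\ne0$, the span of the vectors $T_j(\xi+th)$ contains both $T_ch$ and a small perturbation of a basis of $K$. Its dimension therefore exceeds that of $K$, a contradiction. ∎

For $w\in K$ we may thus define $R_w=(I-\Pi)T_c$, using any $c$ with $T_c\xi=w$. The map $w\mapsto R_w$ is linear. Put
$$\Theta_k=\max_{w\in K,\ |w|\le1}\tau_{k-1}(R_w).$$
Then, almost surely,
$$\tau_{k-1}\big((I-\Pi)T_c\big)\le\Theta_k\,|T_c\xi|\qquad\text{for all }c\in\mathbb R^{m+1}. \tag{4}$$

**Theorem 3.** *For all $m,k\ge1$ and all $T_0,\dots,T_m$,*
$$\mathbb E\,\Theta_1\le\sqrt{\pi/2}\,(m+1),\qquad \mathbb E\,\Theta_k^k\le\binom{m+k}{k}^2 .$$

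The proof is in Appendix B.1. It rests on the fact that $R_w$ describes how $K$ turns when $\xi$ moves. The total turning is a volume, which Crofton's formula converts into a count of solutions of bilinear equations. Bézout's theorem bounds that count in terms of $m$ and $k$ alone.

Bounding volumes by degrees is familiar from Demmel (1988) and Edelman and Kostlan (1995). Its advantage here is that it needs no scale. Covering arguments for linear families, as in Amsel et al. (2025), do need one and leave an additive error.

We also use a Gaussian form of Kolmogorov's weak-type inequality, with the classical proof.

**Lemma 4.** *Let $f\ne0$ be a real homogeneous polynomial of degree $q$, and let $\xi,h$ be independent standard Gaussian vectors. For $t>0$,*
$$\Pr\big(|h^\top\nabla\log|f|(\xi)|>t\big)\le 2q/t .$$

*Proof.* Assume $q\ge1$. The pair $(\xi\cos\theta+h\sin\theta,\,-\xi\sin\theta+h\cos\theta)$ has the same law as $(\xi,h)$. It therefore suffices to fix $\xi,h$ with $f(\xi)\neq0$, put $\varphi(\theta)=f(\xi\cos\theta+h\sin\theta)$, and bound $\Pr(|(\log|\varphi|)'|>t)$ for uniform $\theta$.

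The function $e^{iq\theta}\varphi(\theta)$ is a polynomial of degree at most $q$ in $z=e^{2i\theta}$. On the unit circle $|z-a|=|1-\bar az|$, so $|\varphi|=C\prod_{j=1}^q|1-a_jz|$ with all $|a_j|\le1$. Differentiation gives
$$(\log|\varphi|)'=\operatorname{Im}F(z),\qquad F(z)=\sum_{j=1}^q\frac{1+a_jz}{1-a_jz}.$$
In the open disc $\operatorname{Re}F>0$, and $F(0)=q$. The rational function $F/(F+t)$ is bounded there, so its real part $u$ is harmonic and continuous up to the boundary. Moreover $u\ge0$, and $u\ge\frac12$ wherever $|F|\ge t$. The mean value property gives $\Pr(|F|\ge t)\le2u(0)=2q/(q+t)$. ∎

## 4 From Solutions to Inverses

To apply Section 3, write $x^*=\Sigma_0^{1/2}\xi$ and set
$$T_0=W^{1/2}\Sigma_0^{1/2},\qquad T_j=W^{1/2}B_jA\Sigma_0^{1/2},\qquad c=(1,-\alpha). \tag{5}$$
Then $T_c=W^{1/2}(I-H_0A)\Sigma_0^{1/2}$ and $|T_c\xi|=\rho_m$.

### 4.1 One right-hand side

**Theorem 5.** *Run a minimising projection method on (1) with $x^*\sim\mathcal N(0,\Sigma_0)$, and let $H=H(X)$. For every $t>0$,*
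$$\Pr\big(\mathcal E(H)>t\rho_m\big)\le\frac{36(m+1)}{t}.$$

*Proof.* Let $P$ be the orthogonal projector onto $\operatorname{span}(T_1\xi,\dots,T_m\xi)$. By (2), $\mathcal E(H)=\|(I-P)T_c\|_F$.

Lemma 2, applied to $T_1,\dots,T_m$, shows that almost surely $(I-P)T_c$ is the same for all minimisers $\alpha$. Fix $J\subseteq\{1,\dots,m\}$ such that $(T_j\xi)_{j\in J}$ is almost surely a basis of the range of $P$, and take $\alpha$ supported on $J$. Let $f_0(\xi)$ be the Gram determinant of this basis, and let $f_1(\xi)$ be the Gram determinant after $T_0\xi$ is appended. These are homogeneous polynomials of degree at most $2(m+1)$, and $\rho_m^2=f_1/f_0$.

If $f_1\equiv0$, then almost surely $\rho_m=0$ and $P=\Pi$, so Lemma 2 gives $\mathcal E(H)=0$.

Otherwise $y=T_c\xi$ is almost surely nonzero. It is orthogonal to the range of $P$, so $\Pi=P+yy^\top/\rho_m^2$. The same orthogonality removes the derivative of $\alpha$ from the derivative of $\rho_m^2=|y|^2$, which gives
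$$v:=\nabla_\xi\log\rho_m=T_c^\top y/\rho_m^2 .$$
Hence, by (4),
$$\mathcal E(H)^2=\|(I-\Pi)T_c\|_F^2+\frac{|T_c^\top y|^2}{\rho_m^2}\le\rho_m^2\big(\Theta_1^2+|v|^2\big).$$

Now $v=\frac12(\nabla\log f_1-\nabla\log f_0)$. For an independent standard Gaussian $h$, Lemma 4 therefore gives $\Pr(|h^\top v|>s)\le8(m+1)/s$. Conditionally on $\xi$, we have $|h^\top v|\ge|v|/2$ with probability at least $0.6$. It follows that $\Pr(|v|>s)\le27(m+1)/s$. Together with Theorem 3 and Markov's inequality,
$$\Pr(\mathcal E(H)>t\rho_m)\le\Pr(\Theta_1>0.6t)+\Pr(|v|>0.8t)\le(2.1+33.75)\frac{m+1}{t}.\qquad∎$$

The construction uses only the coefficients, basis and search directions of the run. It does not need the solution $x^*$. The matrix $(I-P)T_c$ is also Kaufman's (1975) approximation to the Jacobian of the least squares residual $\xi\mapsto y$.

If $m$ is chosen by a stopping rule, a union bound with weights $1/(m(m+1))$ applies. With probability at least $1-\delta$, the bound $\mathcal E(H)\le36m(m+1)^2\rho_m/\delta$ then holds at every step simultaneously.

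### 4.2 Several right-hand sides

Further samples remove the factor $m$. The following offline stage works with pilot problems whose solutions are known.

> **Algorithm 1** (parameter $\ell$)
> 1. Draw two independent solutions from the prior, and run the method on both systems.
> 2. Keep the run with the smaller error. Denote its solution by $z$, its basis by $X$ and its frozen matrix by $H_0$.
> 3. Draw $z_1,\dots,z_\ell$ independently from the prior, and set $u_i=(I-H_0A)z_i$.
> 4. Return $H=H(V)$ with $V=[X,z,u_1,\dots,u_\ell]$.

**Theorem 6.** *For any minimising projection method and any integers $\ell>k\ge4$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(H)^2\le\frac{\ell-1}{\ell-k}\left(2\binom{m+k}{k}^2\right)^{2/k}\mathbb E\,\rho_m^2 .$$
*For $0<\varepsilon\le\frac12$, the factor is at most $1+\varepsilon$ for a suitable $k$ and $\ell=O(m\varepsilon^{-2}\log(1/\varepsilon))$, with an absolute implied constant.*

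*Proof.* Use (5) for the retained run. Let $\rho$ be its error and $\Theta$ its value of $\Theta_k$, and put $R=(I-\Pi)T_c$. Write $[z_1,\dots,z_\ell]=\Sigma_0^{1/2}\Omega$, where $\Omega$ is standard Gaussian and independent of both runs.

The range of $W^{1/2}V$ is $K+\operatorname{range}(T_c\Omega)$, which is the orthogonal sum of $K$ and $\operatorname{range}(R\Omega)$. If $Q$ is the orthogonal projector onto the second summand, then (2) gives $\mathcal E(H)=\|(I-Q)R\|_F$. By (A3) with $r=k-1$, followed by (4),
$$\mathbb E_\Omega\,\mathcal E(H)^2\le\frac{\ell-1}{\ell-k}\,\tau_{k-1}(R)^2\le\frac{\ell-1}{\ell-k}\,\Theta^2\rho^2 .$$

Let $D=\binom{m+k}{k}$. Summing over the two runs and using Theorem 3 gives $\mathbb E\,\Theta^k\le2D^2$. Since $\rho$ is the smaller of two independent errors, $\rho^4$ is at most the product of their squares, so $\mathbb E\rho^4\le(\mathbb E\rho_m^2)^2$. As $k\ge4$,
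$$\mathbb E[\Theta^2\rho^2]\le(\mathbb E\,\Theta^4)^{1/2}(\mathbb E\rho^4)^{1/2}\le(2D^2)^{2/k}\,\mathbb E\rho_m^2 .$$

For the last claim, use $D\le(e(1+k/m))^m$. With $k=\lceil Cm\varepsilon^{-1}\log(1/\varepsilon)\rceil$ and $C$ a large absolute constant, $(2D^2)^{2/k}\le e^{\varepsilon/3}$. Taking $\ell=k+\lceil3k/\varepsilon\rceil$ bounds the whole factor by $e^{2\varepsilon/3}\le1+\varepsilon$. ∎

An absolute constant factor already follows from $k=\max(m,4)$ and $\ell=2k$.

For GMRES and CG the offline stage takes $(\ell+2)(m+1)$ products with $A$. Each later system takes $m$ products and $O(d(m+\ell))$ other operations. For a general $W$ the theorem holds as stated, but applying $H$ requires access to the directions $A^{-\top}WV$.

### 4.3 Calibration

**Corollary 7.** *Construct $H$ as in Theorem 5 or Theorem 6, from pilot problems independent of the true solution $x^*\sim\mathcal N(0,\Sigma_0)$. Given $b$, report*
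$$\mathcal N(Hb,\widehat\Sigma),\qquad\widehat\Sigma=(I-HA)\Sigma_0(I-HA)^\top .$$
*Conditionally on the pilots, $x^*-Hb\sim\mathcal N(0,\widehat\Sigma)$. Moreover, if $\rho_m$ is the error of the projection method on the true system, then:*

*(a) with one pilot, for all $s,\delta>0$,*
$$\Pr\Big(\operatorname{tr}(W\widehat\Sigma)^{1/2}>36(m+1)s/\delta\Big)\le\delta+\Pr(\rho_m>s);$$

*(b) with Algorithm 1 and $\ell$ as in the last claim of Theorem 6,*
$$\mathbb E\|x^*-Hb\|_W^2=\mathbb E\operatorname{tr}(W\widehat\Sigma)\le(1+\varepsilon)\,\mathbb E\rho_m^2 .$$

*Proof.* We have $x^*-Hb=(I-HA)x^*$ with $H$ independent of $x^*$, and $\operatorname{tr}(W\widehat\Sigma)=\mathcal E(H)^2$. A pilot problem has the same law as the true one, so Theorems 5 and 6 give (a) and (b). ∎

The first assertion is strong calibration in the sense of Cockayne et al. (2021), and is an instance of the known calibration of affine solvers (Hegde et al., 2026). The new content is the accuracy in (a) and (b).

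In particular, the statistic $(x^*-Hb)^\top\widehat\Sigma^\dagger(x^*-Hb)$ is exactly $\chi^2$ with $\operatorname{rank}\widehat\Sigma$ degrees of freedom, given the pilots. This is the test that probabilistic GMRES fails in Bartels et al. (2019, Section 6.4). For GMRES, the estimate in (a) costs at most $2m+1$ products in total, including the pilot. A sample from the reported distribution is $Hb+(I-HA)z$, where $z$ is a new draw from the prior.

The reported distribution is not the conditional law of $x^*$ given $m$ projections. Conditioning alone could not give such bounds: when $b\sim\mathcal N(0,I)$, any $m$ directions independent of $b$ leave a mean square residual of at least $d-m$.

## 5 GMRES

In this section $\rho_n$ denotes the residual norm after $n$ steps of unrestarted GMRES, started from zero.

### 5.1 Convergence curves

Greenbaum et al. (1996) showed that every nonincreasing convergence curve occurs for some pair $(A,b)$. When $b$ is random, the curve is constrained whatever the matrix.

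**Corollary 8.** *Let $A$ be invertible, $b\sim\mathcal N(0,I)$, $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,*
$$\|I-AH(X)\|_F\le\frac{36(m+1)}{\delta}\rho_m\qquad\text{and}\qquad\rho_{n+m}\le\frac{36(m+1)}{\delta}\,\rho_m\rho_n\quad\text{for all }n\ge0 .$$

*Proof.* The first bound is Theorem 5. Let $r_n=p_n(A)b$ be the residual at step $n$. The vector $(I-P)p_m(A)r_n$ differs from $p_m(A)p_n(A)b$ by an element of $AK_m(A,b)$. It therefore equals $p(A)b$ for some $p\in\mathcal P_{n+m}$. By (3) and the optimality of GMRES, $\rho_{n+m}\le\|I-AH(X)\|_2\,\rho_n$. ∎

Suppose that this event holds and that $\rho_m\le\delta/(72(m+1))$. Since $|b|\approx\sqrt d$, this asks for a relative residual of order $\delta/(m\sqrt d)$. The residual then at least halves in every further $m$ steps, so no longer plateau can follow. In addition, the iteration $x\mapsto x+H(X)(b'-Ax)$ at least halves the residual for *every* right-hand side $b'$.

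### 5.2 Ideal GMRES

Ideal GMRES replaces $|p(A)b|$ by a norm of $p(A)$ (Greenbaum and Trefethen, 1994). It gives upper bounds, which can exceed even the worst-case residual by an arbitrary factor (Toh, 1997). Consider its deflated Frobenius version
$$\eta_{m,r}=\inf_{p\in\mathcal P_m}\tau_r(p(A)).$$
For $b\sim\mathcal N(0,I)$, the bound $\mathbb E\rho_m^2\le\eta_{m,0}^2$ is immediate. Discarding $O(m)$ singular values produces a lower bound.

**Corollary 9.** *Let $A$ be invertible and $b\sim\mathcal N(0,I)$. For $m,k\ge1$ and $t>0$,*
$$\Pr\big(\rho_m<\eta_{m,m+k}/t\big)\le\binom{m+k}{k}^2t^{-k}.$$
*In particular, $\rho_m\ge\eta_{m,2m}/32$ with probability at least $1-2^{-m}$.*

*Proof.* Take $T_j=A^j$ and $\xi=b$. Since $\operatorname{rank}\Pi\le m+1$, (4) gives
$$\eta_{m,m+k}\le\tau_{k-1}\big((I-\Pi)p_m(A)\big)\le\Theta_k\rho_m .$$
Apply Markov's inequality and Theorem 3. For the last claim, take $k=m$ and use $\binom{2m}{m}\le4^m$. ∎

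### 5.3 Sharpness

Both the side and the rank of the update matter. As in (3), $P$ is the orthogonal projector onto $AK_m(A,b)$.

**Proposition 10.** *Let $m\ge2$, $n\ge2m$ and $d=(m-1)(n+1)$. There are matrices $A=A_\theta\in\mathbb R^{d\times d}$, with all eigenvalues equal to one, such that for almost every $b$, as $\theta\downarrow0$:*

*(a) $\rho_m\to0$;*

*(b) $\liminf\ \inf_{p\in\mathcal P_{n-m}}\|p(A)(I-P)\|_2\ge1$;*

*(c) $\liminf\ \inf_{p\in\mathcal P_{n-m}}\ \inf_{\operatorname{rank}L\le m-2}\|p(A)-L\|_2\ge1$.*

The proof is in Appendix B.2. For $b\sim\mathcal N(0,I)$, part (a) and Theorem 5 give $\|I-AH(X)\|_F\to0$ in probability. By (b), the right-multiplied estimate is in the limit no better than $H=0$ in the spectral norm. This remains true for any polynomial prior mean of degree below $n-m$, and $n$ can be arbitrarily larger than $m$. By (c), the rank $m$ in Theorem 5 cannot be lowered to $m-2$.

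**Proposition 11.** *For each $m\ge2$ there are a diagonal $A$ and a centred Gaussian prior for which GMRES satisfies $\mathcal E(H(X))\ge(m+1)\rho_m/68>0$ with probability at least $\frac12$.*

The proof is in Appendix B.3.

## 6 Discussion

Bartels et al. (2019) obtained solution-based inference from matrix-based inference by marginalisation. The results above give a quantitative passage in the other direction. A projection method that solves one Gaussian system accurately has, with high probability, already computed an accurate inverse, and the left-multiplied update extracts it. The mean square advantage that the method gains by adapting to $b$ can be recovered, within $1+\varepsilon$, by a correction whose rank does not depend on $A$ or $d$. Exact calibration is therefore compatible with the GMRES rate for every invertible matrix.

Several limitations remain. Calibration holds on average over a correctly specified prior, and the proofs use Gaussianity. Reaching a constant factor takes order $m^2$ offline products in Theorem 6, and we do not know whether $O(m)$ suffice. Finally, GMRES polynomials of high degree can be unstable to evaluate (Embree et al., 2025), so a finite-precision analysis is needed before the bounds can be relied on in practice.

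## Appendix A Quoted Results

The unit sphere of $\mathbb R^{j+1}$ is $\mathbb S^j$, and its volume is $\omega_j=2\pi^{(j+1)/2}/\Gamma(\frac{j+1}2)$.

**(A1) Crofton's formula** (Howard, 1993, combined with the area formula). Let $U$ be a Riemannian manifold of dimension $j$, and let $F:U\to\mathbb S^{N-1}$ be smooth, with $j$-dimensional Jacobian $JF$. If $G$ is a $j\times N$ standard Gaussian matrix, then
$$\int_UJF=\tfrac12\,\omega_j\;\mathbb E\,\#\{z\in U:GF(z)=0\}.$$

**(A2) Multihomogeneous Bézout bound** (Morgan and Sommese, 1987). A system of $m+k$ bilinear equations has at most $\binom{m+k}{k}$ isolated solutions in $\mathbb{CP}^m\times\mathbb{CP}^k$.

**(A3) Gaussian range finding** (Halko et al., 2011, Theorem 10.5 and its proof). Let $R$ be a fixed matrix, let $r\ge2$, and let $\Omega$ be standard Gaussian with $\ell\ge r+2$ columns. If $Q$ is the orthogonal projector onto the range of $R\Omega$, then
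$$\mathbb E\|(I-Q)R\|_F^2\le\Big(1+\frac{r}{\ell-r-1}\Big)\tau_r(R)^2 .$$
If $\ell\ge\operatorname{rank}R$, the left side is zero.

## Appendix B Proofs

### B.1 Theorem 3

Write $D=\binom{m+k}{k}$, and let
$$\mu_j=2^{k/2}\,\Gamma\big(\tfrac{j+k}2\big)\big/\Gamma\big(\tfrac j2\big)$$
be the $k$th moment of the length of a standard Gaussian vector in $\mathbb R^j$. The symbol $\operatorname{avg}_w$ denotes the mean over the unit sphere of $K$.

*Step 1: reduction.* Choose indices $j$ for which the vectors $T_j\xi$ almost surely form a basis of $K$. Discarding the other matrices changes neither $K$ nor $R_w$. Replace each discarded matrix by one that copies a new input coordinate to a new output coordinate, and extend the retained matrices by zero. For $w$ in the original $K$, this only pads $R_w$ with zeros, so $\Theta_k$ cannot decrease. We may therefore assume that $T_0\xi,\dots,T_m\xi$ are almost surely linearly independent.

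*Step 2: a volume bound.* Fix $\Xi\in\mathbb R^{n\times(k+1)}$. Let $U\subseteq\mathbb S^m\times\mathbb S^k$ be the open set of pairs $(c,u)$ for which $T_0\Xi u,\dots,T_m\Xi u$ are linearly independent. On $U$ define
$$F(c,u)=\frac{T_c\Xi u}{|T_c\Xi u|}.$$
For $G\in\mathbb R^{(m+k)\times N}$, the map $(G,c,u)\mapsto GF(c,u)$ is a submersion, because $F\ne0$. By Sard's theorem, for almost every $G$ all zeros of $GF$ in $U$ are nondegenerate.

Each such zero solves the $m+k$ bilinear equations $GT_c\Xi u=0$, with an invertible Jacobian matrix on $c^\perp\times u^\perp$. It therefore gives an isolated solution in $\mathbb{CP}^m\times\mathbb{CP}^k$. A real projective solution has four representatives $(\pm c,\pm u)$, so (A2) allows at most $4D$ zeros. By (A1),
$$\int_UJF\le2\omega_{m+k}D. \tag{6}$$

*Step 3: the Jacobian.* Fix $(c,u)\in U$, put $w=F(c,u)$, and let $K$, $\Pi$ and $R_w$ be those of $\xi=\Xi u$. The differential of $F$ is
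$$(\dot c,\dot u)\longmapsto\frac{(I-ww^\top)(T_{\dot c}\,\xi+T_c\Xi\dot u)}{|T_c\xi|}.$$
For fixed $u$, the map $c\mapsto w$ is a diffeomorphism from $\mathbb S^m$ onto the unit sphere of $K$. Its differential has range $K\cap w^\perp$. The image of a direction $\dot u$ has component $R_w\Xi\dot u$ orthogonal to $K$.

Let the columns of $E_u$ be an orthonormal basis of $u^\perp$. The differential is block triangular, so $JF$ is the Jacobian of $c\mapsto w$ multiplied by $\|\Lambda^k(R_w\Xi E_u)\|_F$. Changing variables from $c$ to $w$ in (6) gives
$$\omega_m\int\operatorname{avg}_w\|\Lambda^k(R_w\Xi E_u)\|_F\,du\le2\omega_{m+k}D,$$
where the integral is over those $u\in\mathbb S^k$ that occur in $U$.

Now take $\Xi$ to be standard Gaussian. For each fixed $u$, the vector $\xi=\Xi u$ and the $n\times k$ matrix $\Omega=\Xi E_u$ are independent and standard Gaussian. By Step 1, $u$ almost surely occurs in $U$. Tonelli's theorem gives
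$$\mathbb E_\xi\operatorname{avg}_w\mathbb E_\Omega\|\Lambda^k(R_w\Omega)\|_F\le\frac{2\omega_{m+k}}{\omega_m\omega_k}D=\frac{\mu_1}{\mu_{m+1}}D. \tag{7}$$

*Step 4: removing $\Omega$.* We claim that every fixed $R$ satisfies $\mathbb E\|\Lambda^k(R\Omega)\|_F\ge\mu_1\|\Lambda^kR\|_F$. We may assume that $\Lambda^kR\neq0$ and, by rotation invariance, that $R$ is diagonal.

The weights $\lambda_J=\prod_{i\in J}\sigma_i^2/\|\Lambda^kR\|_F^2$, for $|J|=k$, sum to one. Let $\Omega_J$ consist of the rows of $\Omega$ indexed by $J$. The Cauchy–Binet formula and concavity of the square root give
$$\frac{\|\Lambda^k(R\Omega)\|_F}{\|\Lambda^kR\|_F}=\Big(\sum_J\lambda_J(\det\Omega_J)^2\Big)^{1/2}\ge\sum_J\lambda_J|\det\Omega_J| .$$
By Gram–Schmidt orthogonalisation,
$$\mathbb E|\det\Omega_J|=\prod_{j=1}^k\sqrt2\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2)}=\mu_1 .$$
This proves the claim, and (7) yields
$$\mathbb E\operatorname{avg}_w\|\Lambda^kR_w\|_F\le D/\mu_{m+1}. \tag{8}$$

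*Step 5: from the mean to the maximum.* First let $k=1$, and let $w_*$ be a unit vector attaining $\Theta_1>0$. The linear functional $w\mapsto\operatorname{tr}(R_{w_*}^\top R_w)/\Theta_1$ has norm $\Theta_1$, and its absolute value is at most $\|R_w\|_F$. The mean absolute value of a coordinate on $\mathbb S^m$ is $\mu_1/\mu_{m+1}$. Hence $\operatorname{avg}_w\|R_w\|_F\ge\Theta_1\mu_1/\mu_{m+1}$, and (8) gives
$$\mathbb E\,\Theta_1\le D/\mu_1=\sqrt{\pi/2}\,(m+1).$$

For general $k$, the homogeneous polynomials of degree $k$ on $K$ form a rotation-invariant space of dimension $D$. For a basis that is orthonormal with respect to $\operatorname{avg}_w$, the sum of squares is constant on the sphere, and so equals $D$. By the Cauchy–Schwarz inequality, every $f$ in this space satisfies $f^2\le D\operatorname{avg}f^2$ on the sphere.

The entries of $\Lambda^kR_w$ lie in this space. Summing over them and writing $g(w)=\|\Lambda^kR_w\|_F$, we obtain
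$$(\max g)^2\le D\operatorname{avg}g^2\le D\,(\max g)\operatorname{avg}g .$$
Thus $\max g\le D\operatorname{avg}g$.

Finally, $k!\,\|\Lambda^kR\|_F^2$ is the sum of $\sigma_{i_1}^2\cdots\sigma_{i_k}^2$ over ordered tuples of distinct indices. When at most $k-1$ indices are excluded, the remaining $\sigma_i^2$ sum to at least $\tau_{k-1}(R)^2$. Summing one index at a time gives $\tau_{k-1}(R)^k\le\sqrt{k!}\,\|\Lambda^kR\|_F$. With (8),
$$\mathbb E\,\Theta_k^k\le D^2\sqrt{k!}\big/\mu_{m+1}.$$
Since $m\ge1$ and $\mu_j$ increases with $j$, the duplication formula gives $\mu_{m+1}^2\ge\mu_1\mu_2=k!$. ∎

### B.2 Proposition 10

Let $Z$ be the $n\times n$ upper shift, with $Ze_{j+1}=e_j$ and $Ze_1=0$. Put $\gamma=\theta^{-n}$ and
$$M=\begin{bmatrix}0&\gamma e_1^\top\\0&\theta Z\end{bmatrix},\qquad A=I_{m-1}\otimes(I-M).$$
Index the coordinates in each block by $0,\dots,n$. Let $b^{(i)}\in\mathbb R^n$ consist of coordinates $1,\dots,n$ of the $i$th block of $b$.

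For $p\in\mathcal P_{n-m}$, write $\varphi(z)=p(1-z)=\sum_ja_jz^j$, so that $\sum_ja_j=1$. Then $p(A)=I_{m-1}\otimes\varphi(M)$, where
$$\varphi(M)=\begin{bmatrix}a_0&\gamma y^\top\\0&\varphi(\theta Z)\end{bmatrix},\qquad y_j=a_j\theta^{j-1}.$$
If $\gamma|y|\le C$ and $\theta<1$, then $|a_j|\le C\theta$ for all $j\ge1$. Thus, uniformly in $p$,
$$\gamma|y|\le C\quad\Longrightarrow\quad a_0=1+O(\theta)\ \text{ and }\ \varphi(\theta Z)=I+O(\theta). \tag{9}$$

(a) Choose a unit vector $u\in\mathbb R^m$ orthogonal to the $m-1$ vectors $(b^{(i)}_1,\dots,b^{(i)}_m)$. For almost every $b$ we have $u_m\ne0$. For small $\theta$, define $p\in\mathcal P_m$ by
$$a_0=0,\qquad a_j=\kappa u_j\theta^{1-j},\qquad\kappa=\theta^{m-1}\Big/\sum_{j=1}^mu_j\theta^{m-j}.$$
Coordinate $0$ of each block of $p(A)b$ vanishes. Also $\varphi(\theta Z)=\kappa\theta\sum_ju_jZ^j=O(\theta^m)$. Hence $\rho_m\to0$.

(b) In $\mathbb R^{(m-1)n}$, consider the subspace
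$$\mathcal K_\theta=\big\{\big(s(Z)(I-\theta Z)b^{(i)}\big)_{i=1}^{m-1}:\deg s<m\big\}.$$
It is obtained from $AK_m(A,b)$ by deleting the coordinates with index $0$. Any $v\perp\mathcal K_\theta$, extended by zeros in those coordinates, is therefore fixed by $I-P$.

Let $\hat y=(y,0,\dots,0)\in\mathbb R^{(m-1)n}$. The first coordinate of $p(A)v$ is $\gamma\hat y^\top v$, and so
$$\|p(A)(I-P)\|_2\ge\gamma\operatorname{dist}(\hat y,\mathcal K_\theta).$$

Assume $b^{(1)}_n\ne0$. The last $m$ coordinates of $s(Z)b^{(1)}$ depend on the coefficients of $s$ through a triangular matrix with diagonal entries $b^{(1)}_n$. It follows that $\dim\mathcal K_0=m$ and that $\mathcal K_\theta\to\mathcal K_0$. It also follows that no nonzero element of $\mathcal K_0$ vanishes in those $m$ coordinates, whereas $\hat y$ always does. By compactness there is $\beta>0$, independent of $p$, such that $\operatorname{dist}(\hat y,\mathcal K_\theta)\ge\beta|y|$ for all small $\theta$.

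If $\|p(A)(I-P)\|_2\le1$, then (9) applies with $C=1/\beta$. A unit vector $v\perp\mathcal K_\theta$ exists because $(m-1)n>m$, and it satisfies $|p(A)v|\ge1-O(\theta)$. This proves (b).

(c) The largest singular value of $p(A)$ has multiplicity at least $m-1$. So if $\operatorname{rank}L\le m-2$, then
$$\|p(A)-L\|_2\ge\|\varphi(M)\|_2\ge\max(\gamma|y|,|a_0|).$$
By (9) with $C=1$, this is at least $1-O(\theta)$. ∎

### B.3 Proposition 11

Let $d=m+1$ and $A=\operatorname{diag}(\lambda_i)$, with distinct positive $\lambda_i$. Let $l_i\neq0$ be the value at zero of the $i$th Lagrange polynomial for these nodes. Choose the prior so that $b_i=l_ig_i$, with $g\sim\mathcal N(0,I)$.

As $p$ ranges over $\mathcal P_m$, the numbers $a_i=l_ip(\lambda_i)$ range over all vectors with sum one, and the residual is $r_i=a_ig_i$. Minimisation gives
$$\rho_m^{-2}=\sum_ig_i^{-2},\qquad a_i=\rho_m^2/g_i^2,\qquad r_i^2=\rho_m^2a_i .$$
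Here $I-P=rr^\top/\rho_m^2$, so
$$\mathcal E(H(X))^2=\|(I-P)\operatorname{diag}(a)\|_F^2=\sum_ia_i^3\ge(\max_ia_i)^3 .$$

Write the ordered values of $|g_i|$ as $\psi(U_1)\le\dots\le\psi(U_{m+1})$, where the $U_j$ are uniform order statistics and $\psi$ is the half-normal quantile function. Since $\psi$ is convex and $\psi(0)=0$, we have $\psi(U_1)/\psi(U_j)\le U_1/U_j$. For $j\ge2$ the last ratio has the $\mathrm{Beta}(1,j-1)$ law. Therefore
$$\mathbb E\frac1{\max_ia_i}=\mathbb E\sum_j\frac{\psi(U_1)^2}{\psi(U_j)^2}\le\sum_{j\ge1}\frac2{j(j+1)}=2,$$
and $\max_ia_i\ge\frac18$ with probability at least $\frac34$.

Also $\rho_m\le\min_i|g_i|$, and $\Pr(|g_1|\le s)\ge0.68s$ for $0\le s\le1$. Hence $\rho_m\le3/(m+1)$ with probability at least $1-e^{-2}>\frac34$. When both events hold,
$$\frac{\mathcal E(H(X))}{\rho_m}\ge\frac{m+1}{3\cdot8^{3/2}}\ge\frac{m+1}{68}.\qquad∎$$
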